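# Iterative Tâtonnement under the Law of Demand: Convergence in All Regular Economies with an Even Number of Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-normalized iterative price adjustment process is constructed that uses only the current prices and the current excess demand, and moves every price in the direction of its own excess demand. The updating rule is discontinuous and does not depend on the economy. When the number of commodities is even, the process converges geometrically from all initial prices in every regular economy with standard boundary behavior. When the number is odd, this is impossible for any deterministic process that respects these directions and observes the economy only at the prices it quotes. The constructed process then still converges in every regular economy, except possibly those whose only equilibrium is *totally repelling*. At such an equilibrium all own-price effects are positive, and no sequence of disequilibrium prices that respects the directions converges to it geometrically. It is also shown that the result for even numbers has no continuous time counterpart beyond two commodities.

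*Key words:* equilibrium, tâtonnement, law of demand, global convergence, index theorem

*JEL Classification:* C62, D51

## 1 Introduction

The examples of Scarf (1960) and Gale (1963) show that raising the prices of commodities in excess demand and lowering the others need not lead to an equilibrium. These examples concern particular continuous time processes. This paper studies what can be achieved in discrete time when only the directions of the price changes are prescribed. The answer depends on whether the number of commodities is even or odd.

Our starting point is Kitti (2005, Section 2.2), who asks three things of a tâtonnement process. It should use only prices and the corresponding excess demand. It should obey the *law of demand*, meaning that each price moves in the direction of its own excess demand. Finally, it should converge under economically relevant conditions. Kitti proves the convergence of a non-normalized iteration under the weak axiom of revealed preferences at equilibrium, supplemented by a second order condition. We keep the first two requirements and look for the largest class of economies in which the third can be met.

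We construct one process for each number $n$ of commodities. For regular economies with standard boundary behavior the results are the following.

1. If $n$ is even, the process converges geometrically from all initial prices in every economy.
2. If $n$ is odd, the same holds unless the equilibrium is unique and totally repelling, which means that some norm of the linearized excess demand cannot be reduced by any price change obeying the law of demand. One commodity with a nonpositive own-price effect is enough to exclude this case.
3. The exception is unavoidable. No sequence of disequilibrium prices obeying the law converges geometrically to a totally repelling equilibrium, and after an arbitrarily small perturbation of the economy none converges to it at all. For odd $n$, every deterministic process obeying the law fails in some economy, even if it has unlimited memory and observes all derivatives of excess demand at the prices it quotes.

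Earlier convergence results for tâtonnement with more than two commodities place substantial restrictions on the economy. Arrow et al. (1959) and Uzawa (1960) use gross substitution or the weak axiom. Related conditions underlie the stochastic process of Ermoliev et al. (2000) and the extragradient process of Goktas et al. (2025). Closer to our question, Fisher and Fuller (1958) and McFadden (1968) obtain stability from unequal speeds of adjustment. They need Hicksian sign conditions on the Jacobian, and their speeds are fitted to the economy.

Processes that converge in all or almost all economies are also known; see Smale (1976), van der Laan and Talman (1987), Kamiya (1990), Bala and Kiefer (1994), and Herings (1997). Most recently, Tourky and Yannelis (2026) have given a history dependent process whose cluster points are equilibria in every economy. None of these is required to obey the law of demand at each step. In the van der Laan–Talman process, for example, the sign of excess demand governs the position of a price relative to its initial value, and not the direction in which the price currently moves. The impossibility theorems of Saari and Simon (1978) and Saari (1985) concern restricted classes of normalized rules, which do not contain ours.

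The proof rests on two observations. First, when prices are not normalized, any given relative prices can be reached, to any accuracy, in at most $n$ steps that obey the law of demand. Second, a regular equilibrium that is not totally repelling has a self-similar path leading into it along which the law holds with a margin. The process searches for such a path and uses the price level as a counter. Searching through a dense list of candidate rules is an idea from adaptive control, due to Mårtensson (1985). The second observation uses arguments from the theory of matrix products, see Rota and Strang (1960) and Berger and Wang (1992). Parity enters through the index theorem of Dierker (1972).

The process is meant to settle a question of possibility. Its rule is discontinuous, it reads the price level exactly, and the size of each price change may depend on all markets. We give no bound on the time that passes before geometric convergence sets in.

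Section 2 describes the model and the process. Section 3 contains the convergence theorem and its converse. The role of the number of commodities is established in Section 4, where the exceptional equilibria are also described explicitly for three commodities. Section 5 treats continuous time. The lemmas are proved in the Appendix.

## 2 The Model

### 2.1 Excess Demand and Regular Equilibria

There are $n\ge 2$ commodities, and $p>0$ means that all prices are positive. An *economy* is an excess demand function $z$, defined for $p>0$, with the standard properties used by Kitti (2005):

- **(P1)** $z$ is continuous.
- **(P2)** $p\cdot z(p)=0$ for all $p$.
- **(P3)** $z(\alpha p)=z(p)$ for all $\alpha>0$.
- **(P4)** For some $\nu<0$ we have $z_j(p)>\nu$ for all $j$ and $p$.
- **(P5)** If $p^k\to p\neq0$ and some components of $p$ vanish, then $\max\{z_j(p^k):p_j=0\}\to\infty$.

An *equilibrium* is a price vector $p^*$ with $z(p^*)=0$. It is *regular* if $z$ is continuously differentiable near $p^*$ and the Jacobian $J=\nabla z(p^*)$ has rank $n-1$. An economy is *regular* if $z$ is continuously differentiable and all its equilibria are regular. Equilibria on the same ray are counted as one.

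We mostly use logarithmic prices $q_j=\log p_j$ and write $\zeta(q)=z(p)$. Let $\mathbf 1=(1,\dots,1)$ and put
$$
\ell(q)=\frac1n\sum_j q_j,\qquad Hq=q-\ell(q)\mathbf 1,\qquad \operatorname{spr}(q)=\max_jq_j-\min_jq_j .
$$
Thus $\ell(q)$ is the price level, and the vector $Hq$ of relative prices lies in $X=\{x:\ell(x)=0\}$. The Euclidean norm is denoted by $\|\cdot\|$. By (P3) and (P5), for every $C$ there is $\Gamma$ such that
$$
\max_j\zeta_j(q)\le C\quad\Longrightarrow\quad \operatorname{spr}(q)\le\Gamma. \tag{1}
$$

At a regular equilibrium we scale $p^*$ so that $q^*\in X$, and we set
$$
A=\nabla\zeta(q^*)=J\operatorname{diag}(p^*),\qquad T=\{y:p^*\cdot y=0\}.
$$
By (P2) and (P3), the kernel of $A$ is spanned by $\mathbf 1$ and its range is $T$.

### 2.2 Processes that Obey the Law of Demand

Write $d\sim y$ when $\operatorname{sgn}d_j=\operatorname{sgn}y_j$ for every $j$. Equivalently, $d=Dy$ for a diagonal matrix $D$ with positive diagonal entries. A sequence of prices obeys the *law of demand* if
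$$
p^{k+1}-p^k\sim z(p^k)\quad\text{for all }k .
$$
It obeys the *weak law* if $(p_j^{k+1}-p_j^k)z_j(p^k)\ge0$ for all $j$ and $k$. Both conditions have the same form in logarithmic prices. Our process obeys the law itself, while our negative results apply even under the weak law.

We consider iterations
$$
p_j^{k+1}=p_j^k+\mu_j\big(p^k,z(p^k)\big)\,z_j(p^k),\qquad j=1,\dots,n, \tag{2}
$$
with positive functions $\mu_j$. This is the iteration of Kitti (2005) with a separate speed for each commodity. To specify the speeds, it suffices to assign to each pair $(q,y)$ a new vector $q'$ with $q'-q\sim y$. Prices then stay positive automatically.

Convergence to $\tilde p$ is called *geometric* if $\|p^k-\tilde p\|\le C\theta^k$ for some $C$ and some $\theta\in(0,1)$.

### 2.3 A Process with Non-Normalized Prices

**Definition 1.** A *plan* consists of an integer $r\ge1$, a number $\lambda\in(0,1)$, a vector $c\in X$, an $n\times n$ matrix $R$, and vectors $u^0,\dots,u^{r-1}\in\mathbb R^n$, all with rational entries. The vectors are continued by $u^{i+r}=\lambda u^i$, and the numbers $\ell(u^i)$, $i\ge0$, are required to be pairwise distinct.

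Here $c$ is a guess of the equilibrium, $R$ is a guess of the inverse Jacobian, and $u^i$ is the intended deviation from equilibrium after $i$ steps.

There are countably many plans. Fix a list, indexed by $m=1,2,\dots$, in which every plan occurs infinitely often. To the $m$'th entry attach the *target*
$$
t^m=c+u^0+L_m\mathbf 1,
$$
where $c$ and $u^0$ belong to that entry. The scalars $L_m$ are chosen successively so that
$$
\min_j t_j^{m+1}\ \ge\ \max_j t_j^m+m+2. \tag{3}
$$
Let $Q_m=\{q:|q_j-t_j^m|<1\text{ for all }j\}$. The *stage* of $q$ is the least $m$ such that $q_j<t_j^m+1$ for all $j$.

Suppose that $q_j<t_j^m+1$ for all $j$. Commodity $j$ is called *low for $m$* if $q_j\le t_j^m-1$. Given an excess demand $y$, the *move toward $t^m$* is
$$
q_j'=\begin{cases}
t_j^m & \text{if $j$ is low and } y_j>0,\\[2pt]
q_j+\operatorname{sgn}y_j & \text{if $j$ is low and } y_j\le0,\\[2pt]
q_j+\dfrac{1-|q_j-t_j^m|}{m+1}\operatorname{sgn}y_j & \text{if $j$ is not low.}
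\end{cases} \tag{4}
$$
This move satisfies $q'-q\sim y$. A coordinate that is not low stays in the interval $(t_j^m-1,t_j^m+1)$.

The process is now defined as follows. Let $q$ be the current vector, $m$ its stage, and $y$ the observed excess demand. If $y=0$, prices are left unchanged. Otherwise one of three steps is taken.

**Step 1.** If some commodity that is low for $m$ has $y_j>0$, make the move toward $t^m$.

**Step 2.** If no commodity is low for $m$, so that $q\in Q_m$, use the $m$'th plan. Let the *counter* $i$ be the index with $\ell(q)=L_m+\ell(u^i)$, and let $i=0$ if there is no such index. Compute
$$
q'=H(q-Ry)+u^{i+1}+L_m\mathbf 1 . \tag{5}
$$
Move to $q'$ provided that
$$
q'-q\sim y,\qquad q'\in Q_m,\qquad \|y\|\le\lambda^{\lfloor i/r\rfloor}. \tag{6}
$$

**Step 3.** In all other cases, make the move toward $t^{m+1}$.

Each step obeys the law of demand, and the new prices are a function of $q$ and $y$ alone. From now on, "the process (2)" refers to this rule. It depends on nothing but $n$.

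## 3 Convergence Analysis

Near a regular equilibrium, a change $d$ in logarithmic prices turns the excess demand $y$ into approximately $y+Ad$. The only obstacle to convergence will be the following property.

**Definition 2.** A regular equilibrium is *totally repelling* if there is a norm $N$ on $T$ such that
$$
N(y+Ad)\ge N(y)\qquad\text{whenever } y\in T \text{ and } d\sim y . \tag{7}
$$

The definition is unchanged if $A$ is replaced by $J$. We can now state the convergence theorem.

**Theorem 1.** *Let $z$ have the properties (P1)–(P5) and at least one regular equilibrium that is not totally repelling. Then, for every $p^0>0$, the process (2) converges geometrically to an equilibrium.*

The limit need not be the equilibrium named in the hypothesis, and nothing is assumed about the other equilibria. The proof uses paths of the following kind.

**Definition 3.** A *contracting cycle* at a regular equilibrium consists of a number $\lambda\in(0,1)$ and vectors $u^0,\dots,u^r\in\mathbb R^n$, $r\ge1$, such that $u^r=\lambda u^0$ and
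$$
(u^{i+1}-u^i)_j\,(Au^i)_j>0\qquad\text{for all } j \text{ and all } i<r. \tag{8}
$$

The first lemma is the main step. It shows that there is no intermediate case between Definitions 2 and 3.

**Lemma 1.** *A regular equilibrium has a contracting cycle if and only if it is not totally repelling.*

The second lemma shows that the law of demand allows the process to reach its targets.

**Lemma 2.** *Let $z$ satisfy (P1)–(P5), and fix a plan. The following holds for all sufficiently large indices $m$ at which this plan is listed. If the process enters stage $m$ by Step 3, then at most $n-1$ applications of Step 1 bring it to a point $q\in Q_m$ with $\max_j|q_j-t_j^m|\le n/(m+1)$.*

The third lemma shows that a contracting cycle can be followed without exact knowledge of the economy.

**Lemma 3.** *Let $z$ have a regular equilibrium with a contracting cycle. Then there are a plan and $\varepsilon>0$ with the following property. If this plan is listed at index $m$ and $\|q-t^m\|<\varepsilon$, then the process started at $q$ takes Step 2 of stage $m$ forever.*

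**Proof of Theorem 1.** If some $p^k$ is an equilibrium, the sequence is constant from then on. Assume that this does not happen. By Walras' law, some commodity is then in positive excess demand at every date. Together with (3), this implies that Steps 1 and 2 preserve the stage and that Step 3 raises it by exactly one.

Suppose that the stage tends to infinity. Then every sufficiently late stage is entered by Step 3. By Lemma 1 there is a contracting cycle, so Lemma 3 provides a plan and a number $\varepsilon$. This plan is listed at arbitrarily large indices $m$. For such an $m$, taken large enough, Lemma 2 brings the process within distance $\varepsilon$ of $t^m$. By Lemma 3 it then never leaves stage $m$, a contradiction.

Hence the stage is eventually equal to some fixed $m$. Step 1 reduces the number of low commodities, and Step 2 creates none. From some date on, therefore, only Step 2 is taken. By (5) the new level is $L_m+\ell(u^{i+1})$, so the counter increases by one at each date. After the first of these steps we have
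$$
q'-q=-HRy+u^{i+1}-\ell(u^i)\mathbf 1 .
$$
By (6) and Definition 1, both $\|y\|$ and $\|q'-q\|$ are $O(\lambda^{i/r})$. Thus $q^k$, and with it $p^k$, converges geometrically. Since $z(p^k)\to0$, the limit is an equilibrium. $\square$

Two features of the proof are worth noting. The absence of normalization is used twice: a rising price level lets the process reach its targets, and the level records the stage and the counter. Nevertheless, nominal prices converge, so both the prices and their changes are bounded along each trajectory.

### 3.1 Totally Repelling Equilibria

We next show that the hypothesis of Theorem 1 is essentially necessary. The following lemma extends (7) to the weak law and gives its economic content.

**Lemma 4.** *Let $p^*$ be totally repelling, with norm $N$.*

*(a) We have $N(y+Ad)\ge N(y)$ whenever $0\ne y\in T$ and $d_jy_j\ge0$ for all $j$.*

*(b) All principal minors of $J$ of orders $1,\dots,n-1$ are positive.*

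Part (b) is the exact reverse of perfect stability in the sense of Hicks (1939). The excess demand for every commodity increases with its own price. It continues to do so when any set of at most $n-2$ other markets is kept in equilibrium.

We say that a sequence *approaches* $p^*$ if none of its terms is an equilibrium and $Hq^k\to q^*$. This excludes only sequences that land exactly on an equilibrium. Theorem 3(b) will deal with that possibility.

**Theorem 2.** *Let $z$ satisfy (P1)–(P5), and let $p^*$ be a totally repelling equilibrium.*

*(a) If a sequence obeys the weak law and approaches $p^*$, then $\|z(p^k)\|^{1/k}\to1$. In particular, it does not converge geometrically.*

*(b) If $z$ is twice continuously differentiable near $p^*$, then every such sequence satisfies $\sum_k\|Hq^{k+1}-Hq^k\|=\infty$.*

*(c) There are economies arbitrarily close to $z$ in the $C^1$ norm on $X$, with the same equilibria and the same Jacobian at $p^*$, in which no sequence obeying the weak law approaches $p^*$.*

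**Proof.** For $x\in X$ define $v_j(x)=e^{x_j}\zeta_j(q^*+x)$. The vector $v(x)$ has the signs of excess demand, it lies in $T$ by Walras' law, and $v(x)=Ax+o(\|x\|)$. Near $x=0$, the quantities $N(v(x))$, $\|x\|$, and $\|\zeta(q^*+x)\|$ are therefore within constant factors of each other.

Take a sequence that obeys the weak law and approaches $p^*$. Put $x^k=Hq^k-q^*$ and $N_k=N(v(x^k))>0$. Define $\varepsilon_k$ by
$$
N\big(v(x^{k+1})-v(x^k)-A(x^{k+1}-x^k)\big)=\varepsilon_k(N_k+N_{k+1}).
$$
Then $\varepsilon_k\to0$. Since $A(q^{k+1}-q^k)=A(x^{k+1}-x^k)$, Lemma 4(a) gives $N_k\le N_{k+1}+\varepsilon_k(N_k+N_{k+1})$. Equivalently,
$$
N_{k+1}\ge\frac{1-\varepsilon_k}{1+\varepsilon_k}\,N_k . \tag{9}
$$
Together with $N_k\to0$, this proves (a).

Under the assumption of (b), the mean value inequality gives $\varepsilon_k\le C\|x^{k+1}-x^k\|$ for large $k$. If the sum in (b) were finite, (9) would keep $N_k$ away from zero. This proves (b).

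For (c), let $\chi:X\to[0,1]$ be smooth, compactly supported, and equal to one near the origin. Replace $v$ by
$$
\tilde v(x)=v(x)+\chi(x/\rho)\,\big(Ax-v(x)\big).
$$
This function takes values in $T$, so it defines an economy. As $\rho\to0$, the added term tends to zero in $C^1$. For small $\rho$ it creates no new zeros, because $\|\tilde v(x)-Ax\|\le\|v(x)-Ax\|=o(\|x\|)$. In the new economy, any sequence approaching $p^*$ has $\varepsilon_k=0$ for large $k$. Then (9) contradicts $N_k\to0$. $\square$

## 4 Convergence and the Number of Commodities

We use the index theorem in the following form; see Dierker (1972) and Mas-Colell et al. (1995, Section 17.D). A regular economy satisfying (P1)–(P5) has finitely many equilibria, and
$$
\sum_{p^*}(-1)^{n-1}\operatorname{sgn}\det\hat J(p^*)=1, \tag{10}
$$
where $\hat J$ is the Jacobian without its last row and column.

By a *deterministic process* we mean any rule that chooses $p^{k+1}$ as a function of $p^0,\dots,p^k$ and of the values of $z$ and all its derivatives at these prices.

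**Theorem 3.**

*(a) Let $z$ be a regular economy satisfying (P1)–(P5). The process (2) converges geometrically to an equilibrium from every $p^0>0$ if any one of the following holds:*

- *$n$ is even;*
- *there is more than one equilibrium;*
- *at some equilibrium a principal minor of $J$ of order less than $n$ is nonpositive, for example $\partial z_j/\partial p_j\le0$ for one commodity $j$.*

*(b) Let $n$ be odd. For every deterministic process that obeys the weak law and every $p^0>0$, there is a smooth regular economy satisfying (P1)–(P5) in which $z(p^k)$ does not tend to zero.*

*Consequently, a deterministic process that obeys the law of demand and converges to an equilibrium in all regular economies exists if and only if $n$ is even.*

Our examples are built from smooth vector fields $w:X\to X$ by the formula
$$
z_j(p)=\frac{p_1+\dots+p_n}{p_j}\,w_j(Hq). \tag{11}
$$
The field $w^0$ given by $w_j^0=1/n-p_j/\sum_ip_i$ vanishes only at the origin and yields a Cobb-Douglas economy. Any smooth field that agrees with $w^0$ outside a compact set yields a function satisfying (P1)–(P5). Its nondegenerate zeros correspond to the regular equilibria.

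**Proof of Theorem 3.** (a) By Theorem 1, it is enough to find an equilibrium that is not totally repelling. Suppose that all equilibria are totally repelling. Lemma 4(b) rules out the third condition. It also shows that every term of (10) equals $(-1)^{n-1}$. Hence $n$ is odd and there is exactly one equilibrium, which rules out the first two conditions.

(b) The space $X$ has even dimension, so it is a sum of orthogonal planes. Let $\Theta(\beta)$ rotate each of these planes by the angle $\beta$. Choose a smooth, compactly supported function $\beta(x)$ that equals $\pi$ near the origin, and put
$$
\bar w(x)=\Theta(\beta(x))\,w^0(x).
$$
The only zero of $\bar w$ is the origin, and it is nondegenerate. On a small closed ball $B$ around the origin we have $\bar w=-w^0$, and therefore
$$
\partial\zeta_j/\partial q_i<0\qquad\text{for all } i\ne j. \tag{12}
$$
Let $\mathcal W$ be the set of smooth fields that equal $\bar w$ outside $B$ and lie within $C^1$ distance $\gamma$ of it. Take $\gamma$ so small that each field in $\mathcal W$ satisfies (12) on $B$ and has exactly one zero $q^*$, which is nondegenerate and interior to $B$.

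In these economies no sequence obeying the weak law approaches the equilibrium. To see this, let $Hq\in B$ and $x=Hq-q^*\neq0$. Homogeneity gives $\sum_i\partial\zeta_j/\partial q_i=0$, so
$$
\zeta_j(q)=\int_0^1\sum_{i\ne j}\frac{\partial\zeta_j}{\partial q_i}(q^*+\tau x)\,(x_i-x_j)\,d\tau .
$$
By (12), this is positive when $x_j$ is a largest coordinate of $x$ and negative when it is a smallest one. Under the weak law, $\operatorname{spr}(x)$ therefore cannot decrease in a step that starts in $B$. In particular, it cannot tend to zero through positive values.

It remains to choose a field in $\mathcal W$ for which the process never lands on the equilibrium. Start with $w^{(0)}=\bar w$. Suppose that under $w^{(k)}$ the process quotes $p^0,\dots,p^k$, and that none of $p^0,\dots,p^{k-1}$ is an equilibrium. If $p^k$ is not an equilibrium either, put $w^{(k+1)}=w^{(k)}$. Otherwise obtain $w^{(k+1)}$ by adding a smooth field that

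- is supported in $B$ and is nonzero at $Hq^k$,
- vanishes near $Hq^0,\dots,Hq^{k-1}$, and
- has $C^{k+1}$ norm at most $2^{-k-1}\gamma$.

This leaves $p^0,\dots,p^k$ unchanged, and now none of them is an equilibrium.

The fields $w^{(k)}$ converge with all derivatives to some $w\in\mathcal W$. At $Hq^k$, the field $w$ has the same value and derivatives as $w^{(k+1)}$. Under $w$ the process therefore quotes the sequence just constructed, which contains no equilibrium. If $z(p^k)\to0$, then by (1) and uniqueness this sequence would approach the equilibrium. We have shown that it cannot. $\square$

Theorems 2 and 3 show that the domain of convergence is maximal in the following sense. A regular economy not covered by Theorem 1 has a unique equilibrium, which is totally repelling. By Theorem 2(c), the economy is a $C^1$ limit of regular economies in which no sequence obeying the weak law approaches an equilibrium. Hence Theorem 1 covers every open set of regular economies throughout which such an approach is possible, even for an auctioneer who knows $z$ and chooses the initial prices.

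### 4.1 Three-Commodity Economies

With three commodities, the exceptional equilibria can be recognized directly from the Jacobian.

**Proposition 1.** *Let $n=3$. A regular equilibrium is totally repelling if and only if $J_{jj}>0$ for all $j$,*
$$
|J_{ij}J_{ji}|\le J_{ii}J_{jj}\quad\text{for all } i\ne j,
$$
*and*
$$
\max\{|J_{12}J_{23}J_{31}|,\ |J_{13}J_{32}J_{21}|\}\le J_{11}J_{22}J_{33}.
$$

**Proof.** The conditions are the same for $J$ and $A$. Under either side of the equivalence, the diagonal of $A$ is positive and its principal minors $\Delta_{ij}$ of order two are nonnegative. For a totally repelling equilibrium this is Lemma 4(b).

Let $e_j$ be the $j$'th unit vector. Define operators on the plane $T$ by $P_jy=y-y_jAe_j/A_{jj}$ and $M_D=(I+AD)|_T$, where $D=\operatorname{diag}(\delta_1,\delta_2,\delta_3)$ has positive diagonal entries. In dimension two, the adjugate of an operator $E$ is $(\operatorname{tr}E)I-E$. Hence
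$$
M_D^{-1}=\frac{I+\sum_j\delta_jA_{jj}P_j}{1+\sum_j\delta_jA_{jj}+\sum_{i<j}\delta_i\delta_j\Delta_{ij}} .
$$
Thus $M_D^{-1}$ is a convex combination of $0,I,P_1,P_2,P_3$, and each $P_j$ is a limit of operators $M_D^{-1}$. Condition (7) therefore holds exactly when no $P_j$ increases $N$. Such a norm exists if and only if the products of the $P_j$ are bounded. For sufficiency, take $N(y)$ to be the supremum of $\|Py\|$ over all products $P$, including the identity.

Write $y=Ax$, and let $\xi_j(y)$ be the absolute difference between the two coordinates of $x$ other than $x_j$. The operator $P_i$ changes $x_i$ so as to make $(Ax)_i=0$. Using $A\mathbf 1=0$, we obtain
$$
\xi_j(P_iy)=\frac{|A_{ij}|}{A_{ii}}\,\xi_i(y),\qquad \|P_iy\|=\kappa_i\,\xi_i(y),
$$
with constants $\kappa_i>0$. Up to uniformly bounded positive factors, the norm of $P_{j_k}\cdots P_{j_1}$ is thus the product of the weights $|A_{ij}|/A_{ii}$ along the walk $j_1,\dots,j_k$. These products are bounded if and only if every simple cycle has weight at most one. This gives the stated inequalities. $\square$

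## 5 Comparison with Continuous Time

Discrete time is usually regarded as a source of instability. With two commodities, continuous time tâtonnement always leads to an equilibrium, see Arrow and Hurwicz (1958). Theorem 3 extends universal convergence under the law of demand to every even number of commodities. The next result shows that this extension requires discrete steps.

**Proposition 2.** *For every $n\ge3$ there are a smooth regular economy satisfying (P1)–(P5) and a nonempty open set of initial prices with the following property. Every locally absolutely continuous path of positive prices that starts in this set, and satisfies $\dot p_jz_j(p)\ge0$ almost everywhere for all $j$, keeps $\|z(p)\|$ bounded away from zero.*

**Proof.** Take orthonormal coordinates $(a,b)\in\mathbb R^2\times\mathbb R^{n-3}$ on $X$. Let
$$
V=(\|a\|^2-1)^2+\|b\|^2,\qquad \Omega=\{V\le1/2\}.
$$
Choose a smooth function $\beta$ with $\beta(0)=1$ and $\beta=0$ on $[1/4,\infty)$. On a neighborhood of $\Omega$ put
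$$
w=-\nabla V+\beta(V)\,(-a_2,a_1,0).
$$
The two terms are orthogonal. On $\Omega$ the first vanishes only where $V=0$, and there the second does not vanish. So $w$ has no zero in the compact set $\Omega$.

Extend $w$ from $\Omega$ to a smooth field that equals $w^0$ outside a compact set. Let $\chi$ be a smooth, compactly supported function that equals one near the zeros of $w$ and vanishes on $\Omega$. By Sard's theorem, $w$ has arbitrarily small regular values $g$. Replacing $w$ by $w-\chi g$, with $g$ small enough, makes all zeros nondegenerate and changes nothing on $\Omega$. Define $z$ by (11).

Along any path as in the statement, almost everywhere in the region $1/4\le V\le1/2$ we have
$$
\frac{d}{dt}V(Hq)=-\sum_jw_j\dot q_j\le0 .
$$
A path that starts where $V<1/4$ therefore keeps its relative prices in $\Omega$. On that set $\|z\|$ has a positive minimum. $\square$

For even $n\ge4$, the process (2) converges in this economy from all initial prices. From the open set in Proposition 2, no continuous time process obeying the law of demand does so, whatever information it uses.

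## 6 Conclusion

In discrete time, the law of demand is a much weaker obstacle to convergence than the classical examples of instability suggest. One non-normalized rule, which uses neither derivatives nor past observations, obeys the law and converges in every regular economy that has standard boundary behavior and an even number of commodities. With an odd number, the only possible exceptions are economies with a unique, totally repelling equilibrium. At such an equilibrium every excess demand increases with its own price, and even complete knowledge of the economy does not permit a geometric approach.

The rule obtains this generality through an exhaustive search, during which the price level may rise very far. We do not know whether, for even $n\ge4$, the same convergence can be achieved by a continuous rule.

## Appendix: Proofs of the Lemmas

**Proof of Lemma 1.** If a contracting cycle exists and (7) holds, then $N(Au^0)\le N(Au^r)=\lambda N(Au^0)$. This is impossible because $Au^0\ne0$. It remains to construct a contracting cycle when the equilibrium is not totally repelling.

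We first show that regularity makes $A$ indecomposable:
$$
\text{for every nonempty proper } S\subset\{1,\dots,n\} \text{ there are } i\notin S,\ j\in S \text{ with } A_{ij}\neq0. \tag{13}
$$
Otherwise $A$ is block triangular. The diagonal block indexed by the complement of $S$ is singular because $A\mathbf 1=0$. The block indexed by $S$ is singular because $\sum_ip_i^*A_{ij}=0$ for all $j$. So zero is a multiple eigenvalue of $A$. But the kernel of $A$ is one-dimensional and is not contained in the range $T$, so zero is a simple eigenvalue. This proves (13).

Throughout, $D$ denotes a diagonal matrix with positive diagonal entries, and $M_D=(I+AD)|_T$. A vector has *full support* if none of its components vanishes.

*Case 1: some $M_D$ is singular.* Let $M_Dy=0$ with $y\ne0$, and put $x=-Dy$. Then $Ax=y$, so $x_j(Ax)_j<0$ for every $j$ in the support of $x$. Among the nonzero vectors with this property, choose one whose support $S$ is maximal.

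If $S$ is proper, take $i$ and $j$ from (13). After a small change in $x_j$ we have $(Ax)_i\neq0$. Giving $x_i$ a small value of the opposite sign then enlarges the support and preserves the property, a contradiction. Hence $x$ has full support, and $u^0=x$, $u^1=x/2$ is a contracting cycle.

*Case 2: every $M_D$ is invertible.* Let $\mathcal S$ be the set of finite products of operators $M_D$, including the identity, and let $\mathcal S^{-1}$ be the set of their inverses. If $\mathcal S^{-1}$ were bounded, the norm
$$
N(y)=\sup_{M\in\mathcal S}\|M^{-1}y\|
$$
would satisfy $N(M_Dy)\ge N(y)$, which is (7). So $\mathcal S^{-1}$ is unbounded. We proceed in four parts.

*(i) The set $\mathcal S^{-1}$ spans all linear operators on $T$.* Its span is an algebra containing the identity. This algebra contains $M_D^{-1}$, and hence $M_D$ by the Cayley–Hamilton theorem. By linearity it contains each operator $E_j:y\mapsto y_jAe_j$.

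By (13), any $j$ is joined to any $i$ by a chain $j=j_0,j_1,\dots,j_h=i$ with $A_{j_{l+1}j_l}\ne0$ for all $l<h$. The product $E_{j_h}\cdots E_{j_0}$ is then a nonzero multiple of $y\mapsto y_jAe_i$. The vectors $Ae_i$ span $T$ and the coordinates span its dual, so these operators span all operators on $T$.

*(ii) There is a list $D_1,\dots,D_h$ such that, for every nonzero $y\in T$, at least one of*
$$
y,\quad M_{D_1}y,\quad\dots,\quad M_{D_h}\cdots M_{D_1}y
$$
*has full support.* Consider first one nonzero $y$ with proper support $S$, and take $i$ and $j$ from (13). We can choose $D$ with $(ADy)_i\ne0$. For small $\varepsilon>0$, the support of $M_{\varepsilon D}y$ then contains $S\cup\{i\}$. Repeating this gives a list that works for $y$.

The vectors for which a given list fails form an algebraic set. If this set contains a nonzero $y$, apply the preceding argument to the nonzero vector $M_{D_h}\cdots M_{D_1}y$ and append the resulting matrices. The set becomes strictly smaller. A strictly decreasing chain of algebraic sets is finite, so we eventually reach $\{0\}$. Let $W=M_{D_h}\cdots M_{D_1}$ for the final list.

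*(iii) There are $M'\in\mathcal S$, $\rho\in(0,1)$, and $\bar y\in T$ with full support such that $\rho^{-k}(M')^k\bar y\to\bar y$ along a sequence of positive integers $k$.* By (i), there is a basis $\mathcal B\subset\mathcal S^{-1}$ of the operators on $T$. The function $E\mapsto\max_{G'\in\mathcal B}|\operatorname{tr}(EG')|$ is a norm. Since $W^{-1}\mathcal S^{-1}$ is unbounded, there are $G,G'\in\mathcal S^{-1}$ with
$$
|\operatorname{tr}(W^{-1}GG')|>n-1 .
$$
Hence the invertible operator $M=(GG')^{-1}W\in\mathcal S$ has an eigenvalue $\rho\omega$ with $0<\rho<1$ and $|\omega|=1$.

Choose a corresponding eigenvector whose real part $y$ is nonzero, and a sequence of positive integers $k$ with $\omega^k\to1$. Along it, $\rho^{-k}M^ky\to y$. By (ii), some initial product $U=M_{D_l}\cdots M_{D_1}$, with $0\le l\le h$, makes $\bar y=Uy$ a vector of full support. Write $M=U'U$ with $U'\in\mathcal S$. Then $M'=UU'=UMU^{-1}$ has the required property.

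*(iv) Closing the cycle.* Let $M_D$ be the factor of $M'$ that acts first, and let $R_0:T\to X$ be the inverse of $A|_X$. Since $\bar y$ has full support, it has an open neighborhood $\mathcal U$ in $T$ such that
$$
\big(Db+R_0(b-a)\big)_j\,a_j>0\qquad\text{for all } a,b\in\mathcal U \text{ and all } j. \tag{14}
$$
Fix $k\ge1$ with $\rho^{-k}(M')^k\bar y\in\mathcal U$, and put $\lambda=\rho^k$. Write $(M')^k=M_{D'_r}\cdots M_{D'_1}$ with $D'_1=D$.

Choose $b\in\mathcal U$ so close to $\bar y$ that $a=\lambda^{-1}(M')^kb$ lies in $\mathcal U$. We may also require that all the vectors
$$
y^i=M_{D'_i}\cdots M_{D'_1}b,\qquad 1\le i\le r,
$$
have full support, since this excludes only finitely many proper subspaces of $T$. Define
$$
y^0=a,\qquad d^0=Db+R_0(b-a),\qquad d^i=D'_{i+1}y^i\quad(1\le i<r).
$$
Then $y^{i+1}=y^i+Ad^i$ for all $i<r$, and $y^r=\lambda y^0$. Moreover $d^i_jy^i_j>0$ for all $j$ and all $i<r$, where the case $i=0$ is (14).

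Finally, set $u^0=-(1-\lambda)^{-1}\sum_{i<r}d^i$ and $u^{i+1}=u^i+d^i$. Then $u^r=\lambda u^0$ and $Au^i=y^i$, so these vectors form a contracting cycle. $\square$

**Proof of Lemma 2.** Just before stage $m$ is entered, we have $q_j<t_j^{m-1}+1$ for all $j$, so all commodities are low for $m$. Step 3 places at least one of them at its target. Under (4), a commodity that is not low never becomes low, and the price of one that remains low never rises. By (3), it follows that
$$
\operatorname{spr}(q)\ge m-1 \tag{15}
$$
as long as low commodities remain in stage $m$.

Suppose that at such a point every low commodity has $z_j\le0$. For a commodity $i$ that is not low, (P2) and (P4) give
$$
z_i=-\sum_{j\ne i}\frac{p_j}{p_i}z_j\ \le\ n|\nu|\,e^{\operatorname{spr}(t^m)+2}.
$$
The right side depends on the plan but not on $m$, because $\operatorname{spr}(t^m)=\operatorname{spr}(c+u^0)$. By (1), this contradicts (15) when $m$ is large.

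For large $m$, Step 1 is therefore taken until no low commodity is left, which requires at most $n-1$ steps. Each coordinate has then been placed at its target and afterwards moved at most $n-1$ times, each time by at most $1/(m+1)$. $\square$

**Proof of Lemma 3.** The inequalities (8), with $u^r=\lambda u^0$, are open conditions on $\lambda,u^0,\dots,u^{r-1}$. We may therefore choose a contracting cycle $\bar u^0,\dots,\bar u^r$ with rational entries and rational $\lambda$. We may also arrange that the numbers $\ell(\bar u^i)$, $i<r$, are nonzero and that no ratio of two of them is an integer power of $\lambda$. After the continuation $\bar u^{i+r}=\lambda\bar u^i$, all the numbers $\ell(\bar u^i)$ are then distinct.

The plan will use $u^i=s\bar u^i$ for a small rational $s>0$. Put $\sigma_i=s\lambda^{\lfloor i/r\rfloor}$. There are constants $\alpha,K>0$, independent of $s$ and $i$, such that $\|u^i\|\le K\sigma_i$ and all components of $Au^i$ and of $u^{i+1}-u^i$ have modulus at least $\alpha\sigma_i$. Fix $\eta\in(0,1)$ with
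$$
(2+\|A\|)\,\eta<\alpha .
$$

Since $A$ and $H$ have the same kernel, there is a matrix $\bar R$ with $\bar RA=H$. Choose a rational matrix $R$ close to $\bar R$, and then choose $s$ small, so that for all $\|x\|\le(K+1)s$,
$$
\|\zeta(q^*+x)-Ax\|\le\frac{\eta\,\|x\|}{K+1},\qquad
\big\|H\big(x-R\zeta(q^*+x)\big)\big\|\le\frac{\lambda\eta\,\|x\|}{K+1}. \tag{16}
$$
We also require
$$
2(\|A\|+1)(K+1)\,s<1. \tag{17}
$$
Finally, choose a rational $c\in X$ with $\|c-q^*\|\le\eta s/2$. This completes the plan.

Let the plan be listed at index $m$. Call a point $q\in Q_m$ *good* if, with $i$ its counter, the error
$$
e=q-q^*-L_m\mathbf 1-u^i
$$
satisfies $\|e\|\le\eta\sigma_i$.

The numbers $\ell(u^i)$ are distinct and tend to zero, and $\ell(u^0)\neq0$. Hence all points sufficiently close to $t^m$ have counter zero. For these points $e=(q-t^m)+(c-q^*)$. So there is $\varepsilon>0$, independent of $m$, such that all points within distance $\varepsilon$ of $t^m$ are good. It remains to show that at a good point Step 2 is taken and leads to another good point.

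Let $q$ be good. Put $x=u^i+e$ and $y=\zeta(q)=\zeta(q^*+x)$, and note that $\|x\|\le(K+1)\sigma_i$. The vector $q'$ in (5) has level $L_m+\ell(u^{i+1})$, and its error with respect to $u^{i+1}$ is $e'=H(x-Ry)$. By (16),
$$
\|e'\|\le\lambda\eta\sigma_i\le\eta\sigma_{i+1}.
$$
Furthermore,
$$
\|y-Au^i\|\le(\|A\|+1)\eta\sigma_i<\alpha\sigma_i
$$
and
$$
\|(q'-q)-(u^{i+1}-u^i)\|=\|e'-e\|\le2\eta\sigma_i<\alpha\sigma_i .
$$
Thus $y$ has the signs of $Au^i$, and $q'-q$ has the signs of $u^{i+1}-u^i$. By (8), $y\ne0$ and $q'-q\sim y$.

The other two conditions in (6) follow from (17):
$$
\|y\|\le(\|A\|+1)(K+1)\sigma_i\le\lambda^{\lfloor i/r\rfloor},
$$
$$
\|q'-t^m\|=\|q^*-c+u^{i+1}-u^0+e'\|\le2(K+1)s<1 .
$$
Hence Step 2 is taken, and $q'$ is a good point with counter $i+1$. $\square$

**Proof of Lemma 4.** (a) Fix an index $l$ with $y_l\neq0$. For small $\varepsilon>0$, form $y^\varepsilon$ from $y$ by replacing each vanishing component $y_j$ with $\varepsilon d_j$, and then adjusting the $l$'th component so that $y^\varepsilon\in T$. Then $d+\varepsilon y\sim y^\varepsilon$. Apply (7) to this pair and let $\varepsilon\to0$.

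(b) We use the sign reversal argument for principal minors, see Fiedler and Pták (1962). Corresponding principal minors of $J$ and $A$ have the same sign. Suppose that the principal submatrix of $A$ indexed by a nonempty proper set $S$ has nonpositive determinant. It then has a real eigenvalue $-\theta\le0$. Extend a corresponding eigenvector by zeros to a vector $x\in\mathbb R^n$.

This $x$ is not a multiple of $\mathbf 1$, so $y=Ax\ne0$. The change $d=-x$ satisfies $d_jy_j=\theta x_j^2\ge0$ for all $j$. By (a), $N(y)\le N(y+Ad)=N(0)=0$, a contradiction. $\square$
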